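# Tight Regret and Pass Bounds for Reinforcement Learning with Streaming Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming multi-armed bandits, one pass and almost no memory suffice to find an $\varepsilon$-best arm as quickly as an offline algorithm. Committing to that arm gives the optimal single-pass regret $\Theta(K^{1/3}T^{2/3})$ (Jin et al. [ICML'21]; Wang [ICML'23]). We ask whether this remains true when a decision has several steps. We study episodic Markov decision processes with $S$ states and horizon $H$, in which the $K$ arms of each state arrive in a stream.

We show that the horizon enters the exponent. For every fixed $H$, the minimax single-pass regret over $T$ episodes is $\Theta\big((SK)^{1/(H+2)}\,T^{(H+1)/(H+2)}\big)$ in a wide range of $S$ and $K$. The upper bound stores one arm per state and has no logarithmic factor. The exponent of $T$ cannot be improved even if every state may hold all but one of its arms.

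We then determine how many passes remove this obstacle. With $P$ passes, the optimal exponent of $T$ is $1-\Theta(\min\{1,P^2/H\})$. In particular, $O(\sqrt H)$ passes recover the offline rate $\tilde O(\varepsilon^{-2})$ for finding an $\varepsilon$-optimal policy, while with $o(\sqrt H)$ passes no fixed power of $1/\varepsilon$ suffices.

## 1 Introduction

In streaming multi-armed bandits (MABs), $K$ arms arrive one at a time and only a few can be kept [AW20]. The model measures how much harder learning becomes when candidates cannot be stored. For finding an $\varepsilon$-best arm, it does not become harder: $O(K/\varepsilon^2)$ pulls suffice with one pass and one stored arm [JHTX21]. Wang [Wan23] showed that single-pass regret minimization reduces to this task. The optimal regret is $\Theta(K^{1/3}T^{2/3})$, and it is attained by finding a good arm and committing to it. Further passes move the exponent quickly toward $1/2$, and the trade-off is known up to logarithmic factors [AKP22, LZWL23, HYZ25].

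These results concern decisions with one step, but the applications behind the model often have several. A shopper visits a sequence of pages, each with its own supply of candidate products. A task moves through a pipeline, each stage of which has a queue of candidate models. The choice at one stage affects which stage comes next. This is an episodic Markov decision process (MDP) in which every state has its own stream of arms.

With unrestricted memory, extra steps are cheap: the regret is $\tilde O(\sqrt{SKT})$ times a polynomial in the horizon $H$ [AOM17, JABJ18]. One might therefore expect the single-pass regret to be $T^{2/3}$ times a polynomial in $S$, $K$ and $H$.

**Our Contributions.** We show that this expectation is false and find the correct rates. In the table, $H$ is fixed. The first and last rows show only the polynomial dependence on $T$ and $\varepsilon$.

| Setting | Regret | Episodes for an $\varepsilon$-optimal policy |
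|---|---|---|
| Unrestricted memory (known) | $T^{1/2}$ | $\varepsilon^{-2}$ |
| One pass, bandits (known) | $K^{1/3}T^{2/3}$ | $K/\varepsilon^2$ |
| One pass (Theorems 1 and 2) | $(SK)^{\frac1{H+2}}T^{\frac{H+1}{H+2}}$ | $SK/\varepsilon^{H+1}$ |
| $P$ passes (Theorems 3 and 4) | $T^{1-\Theta(\min\{1,P^2/H\})}$ | $\varepsilon^{-\Theta(1+H/P^2)}$ |

Thus $2/3$ is the first term of the sequence $2/3,3/4,4/5,\dots$. The restriction that costs nothing for pure exploration in bandits has an exponential cost in tabular MDPs. No constant number of passes avoids this cost, and the threshold is $\Theta(\sqrt H)$ passes.

**Techniques.** Suppose an arm reaches the next state with probability $\varepsilon$. Before discarding it, the learner must know whether that state is valuable, so it must read that state's stream. It cannot do so carelessly, because a later arm may reach the same state with probability one. The state must therefore be solved to accuracy $\varepsilon$ while it is visited only once in $1/\varepsilon$ episodes. The same difficulty recurs in every layer, and the factors multiply.

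Our single-pass algorithm pays these factors and no more. It keeps an arriving arm until the arm rarely leads to unsolved states, and only then compares it with the stored arm.

With $P$ passes, an adversary can spend $H/P$ layers and a probability factor $\varepsilon^{1/P}$ on defeating each pass. Crossing those layers by brute force takes $\varepsilon^{-H/P^2}$ episodes. A depth-first search that is limited in both depth and probability matches this exponent up to a constant factor.

**Additional discussions about the model.** The model is generous to the learner. It decides when each stream advances, reading takes no time, and statistics are not charged to memory. Our single-pass algorithm nevertheless keeps only $O(1)$ numbers per state. The multi-pass algorithm keeps an empirical model.

### 1.1 Related Work

Bandits with bounded arm memory go back to [LSPY18, AW20], and a single-pass $T^{2/3}$ lower bound appears in [MPK21]. The closest work is [Wan23], from which we take two ideas. The first is to penalize long exploration by hiding an excellent arm at the end of a stream. The second is *smooth failure*: expected regret is controlled through the whole tail of the selection error.

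Our selection routine adapts that of [JHTX21], including its random margin and its counter that resets when the stored arm changes; see also [AW20, FOP20]. We analyze it differently, because our arm means depend on the history. The case $S=H=1$ of Theorem 2 also shows that the $\log^*K$ memory in [Wan23] can be reduced to one arm, as asked there.

Recent work studies sliding windows [BWWZ26] and irreversible shortlists for related bandits [Wan26]. In neither does an arm control access to other arms. The term "streaming reinforcement learning" is also used for learning without storing past transitions [EVM24], where all actions remain available. We know of no earlier regret bounds for MDPs with streaming arms.

Separating solved from unsolved states is a classical idea [KS02, BT02]. Our multi-pass search resembles tethered graph exploration [DKK06], with $\log(1/\text{probability})$ as the length of an edge.

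### 1.2 Preliminaries

**Episodic MDPs.** There are $S$ states, divided into known layers $1,\dots,H$. Each state has $K\ge2$ arms. An episode starts in layer 1, at a state drawn from an unknown distribution $\nu$. Pulling an arm of a state in layer $h$ gives a nonnegative reward and either moves to layer $h+1$ or ends the episode. Arms in layer $H$ always end it. Outcomes are drawn independently from a fixed, unknown distribution for each arm.

We write $r(a)$ for the mean reward of arm $a$, and $\phi(a,s')$ for the probability that it moves to $s'$. The total reward of any trajectory from any state is at most $1$.

**Streaming arms.** The arms of each state form a stream, in worst-case order. Each state has a *buffer* containing the arm most recently read, initially the first, and a *memory* for $m\ge1$ further arms. The case $m=1$ is a *single-arm memory*. Arms in the buffer or memory are *held*, and only held arms can be pulled.

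Between episodes, the algorithm may read, store and discard arms at any states, one operation at a time. It learns about an arm only by pulling it. An arm that has been read and is not held is *lost* for the rest of the pass. A $P$-pass algorithm may rewind all streams simultaneously, up to $P-1$ times. Rewinding preserves the stored arms and the order of the streams.

**Regret minimization.** Let $V^*(s)$ be the largest expected total reward from $s$ when all arms are available, and let $V^*=\sum_s\nu(s)V^*(s)$. For a given number $T$ of episodes,
$$\mathbb E[R_T]=T\,V^*-\mathbb E[\text{total reward}].$$

**Pure exploration.** Here the start state is fixed. The algorithm must stop and output one held arm for each state, such that the resulting policy has expected value at least $V^*-\varepsilon$. If it uses $N$ episodes in expectation, then committing to its output gives
$$\mathbb E[R_T]\le N+T\varepsilon. \tag{1}$$

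Standard inequalities are collected in Appendix A.

## 2 The Tight Single-pass Lower Bound

**Theorem 1.** *Let $H\ge2$ and $T\ge SK$. In each case below, every single-pass algorithm has an instance on which the stated bound holds.*

*(a) If $m\le\frac1{4H}\min\{K,S/H\}$ and $S\le(K/2)^{H-1}$, then*
$$\mathbb E[R_T]\ge\frac1{384H}\,(SK)^{\frac1{H+2}}\,T^{\frac{H+1}{H+2}}.$$

*(b) If $m\le K-2$ and $S\ge H(m+1)$, then $\mathbb E[R_T]\ge c\,T^{\frac{H+1}{H+2}}$ for some $c=c(m,H)>0$.*

*(c) Let $k\le\min\{K-1,S/H\}$ be a positive even integer. If the states instead share one memory of $k^2/8$ arms, then $\mathbb E[R_T]\ge c\,T^{\frac{H+1}{H+2}}$ for some $c=c(k,H)>0$.*

*In (a) and (b), the start state is fixed.*

In (b), a state may hold $K-1$ of its arms. In (c) with $S\approx HK$, the shared memory fits a $\Theta(1/H)$ fraction of all arms.

All three parts use one construction. Its parameters are a probability $p\le1/4$, a degree $k\le K-1$, and widths $d_1,\dots,d_H$. We require that $k\le d_{h+1}$ and that $d_{h+1}$ divides $kd_h$. Unreachable states are added to bring the total to $S$.

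> **A hard family for a single pass**
>
> 1. **States.** Layer $h$ has states $0,\dots,d_h-1$. The *children* of state $i$ are $(ki+j)\bmod d_{h+1}$ for $0\le j<k$. The start state is uniform in layer 1.
> 2. **Base instance.** In layers $h<H$, the first $k$ arms of a state are *slow*, one for each child. A slow arm pays $0$, moves to its child with probability $p$, and otherwise ends the episode. In layer $H$, the first $K-1$ arms are *coins* with Bernoulli$(1/2)$ rewards. All other arms are *duds*, which pay $0$ and end the episode.
> 3. **Hidden path.** Choose $u_1$ uniformly in layer 1. For $h<H$, let $e_h$ be a uniform slow arm of $u_h$, and let $u_{h+1}$ be its child. Let $e_H$ be a uniform coin of $u_H$, and let $e_0$ be the last arm of $u_1$.
> 4. **Instance $I_h$, for $0\le h\le H$.** Start from the base instance.
>    - For $1\le i<h$, make the last arm of $u_i$ a *shortcut*, which pays $0$ and always moves to $u_{i+1}$.
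>    - If $h<H$, make the last arm of $u_{h+1}$ a *prize*, which pays $1$ and ends the episode.
>    - If $h=H$, raise the mean of $e_H$ to $1/2+p$.

The conditions on the widths make the children of a state distinct, and make each $u_h$ uniform in its layer. Hence $e_H$ is uniform among the $Q=d_H(K-1)$ coins.

**Lemma 2.1.** *In $I_h$, removing $e_h$ decreases the optimal value of $u_1$ by at least $p/2$. For $h=0$, it decreases by at least $1/2$.*

*Proof.* For $h=0$ and $h=H$, the value is $1$ and $1/2+p$, respectively. It is at most $1/2$ after the removal.

Let $1\le h<H$. The shortcuts, followed by $e_h$ and the prize, give value $p$. All rewards lie beyond layer $h$, which has only slow arms and duds. So every state in layers $1,\dots,h$ has value at most $p$.

Without $e_h$, the state $u_h$ cannot reach the prize, so its value is at most $p/2$. At $u_i$ with $i<h$, a slow arm is worth at most $p^2\le p/2$, and the shortcut is worth the value of $u_{i+1}$. By backward induction, $u_1$ has value at most $p/2$. ∎

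Call a state *spent* once its last arm has been read. The *opening* is everything the algorithm does before episode $\lceil Tp\rceil$ begins. It contains fewer than $Tp$ episodes, and at least $T/2$ episodes follow it. Define the following events.

- $F_0$: the state $u_1$ is not spent during the opening.
- $F_h$, for $1\le h\le H$: at some moment of the opening, $e_h$ is lost and no state $u_i$ with $i\ne h$ is spent.

**Lemma 2.2.** *Let $\gamma\in(0,1]$, $T\ge Q$, and $p=\frac14(\gamma^2Q/T)^{1/(H+2)}$. Run the algorithm on the base instance, and draw the hidden path independently. If $\Pr(F_0\cup\dots\cup F_H)\ge\gamma$, then some instance in the family has*
$$\mathbb E[R_T]\ge\frac{\gamma Tp}{12Hd_1}\ge\frac{\gamma^2}{48Hd_1}\,Q^{\frac1{H+2}}T^{\frac{H+1}{H+2}}.$$

*Proof.* Given the history before an episode, its expected regret is nonnegative. The episode starts at $u_1$ with probability $1/d_1$. So by Lemma 2.1, an episode of $I_h$ in which $e_h$ is not held has conditional expected regret at least $p/(2d_1)$, and at least $1/(2d_1)$ if $h=0$.

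One of the following three cases holds. All probabilities and regrets are averaged over the path.

**Case A). $\Pr(F_0)\ge\gamma/3$.** With the same randomness, the runs on the base instance and on $I_0$ agree until $u_1$ is spent. So $F_0$ has the same probability on $I_0$. On this event, the first $\lceil Tp\rceil$ episodes are played without the prize. The regret is at least $\gamma Tp/(6d_1)$.

**Case B). $\Pr(F_h)\ge\gamma/(3H)$ for some $1\le h<H$.** The runs on the base instance and on $I_h$ agree until some $u_i$ with $i\neq h$ is spent. So $F_h$ has the same probability on $I_h$. On this event, at least $T/2$ episodes are played without $e_h$. The regret is at least $\gamma Tp/(12Hd_1)$.

**Case C). $\Pr(F_H)\ge\gamma/3$.** Let $I'$ be the base instance with only the mean of $e_H$ raised. As in Case B, $F_H$ has the same probability on $I'$ and on $I_H$.

In the base instance, an episode reaches layer $H$ with probability at most $p^{H-1}$. The expected number of pulls of $e_H$ in the opening is therefore at most $Tp\cdot p^{H-1}/Q$. Each pull contributes
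$$\mathrm{KL}\big(\tfrac12\,\big\|\,\tfrac12+p\big)=-\tfrac12\ln(1-4p^2)\le4p^2.$$
By the chain rule, the average divergence between the openings on the base instance and on $I'$ is at most $4Tp^{H+2}/Q\le\gamma^2/64$.

By Pinsker's and Jensen's inequalities, the probability of $F_H$ changes by at most $\gamma/\sqrt{128}\le\gamma/6$. So $F_H$ has probability at least $\gamma/6$ on $I_H$, and the regret is at least $\gamma Tp/(24d_1)$.

Since $H\ge2$, each case gives the claimed bound. ∎

### Proof of Theorem 1

Fix a run on the base instance. We bound the probability of $\bigcup_hF_h$ over the path alone.

**Separate memories.** For a state $s$ spent in the opening, let $A_s$ be its set of stored arms at the moment it is spent. For other states, let $A_s=\emptyset$. Since $|A_s|\le m$, drawing the path step by step gives
$$\Pr(e_h\notin A_{u_h}\text{ for all }1\le h\le H)\ge(1-m/k)^H.$$

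Suppose this event holds. If no state of the path is spent in the opening, then $F_0$ holds. Otherwise, let $u_h$ be the first to be spent. At that moment its buffer contains its last arm, so $e_h$ is lost and $F_h$ holds. Lemma 2.2 therefore applies with any $0<\gamma\le(1-m/k)^H$.

For (b), take $d_1=1$ and $k=d_2=\dots=d_H=m+1$.

For (a), let $d$ be the largest power of two that is at most $S/H$. Let $k$ be the largest power of two that is at most $\min\{K-1,d\}$, and put $d_h=\min\{k^{h-1},d\}$. Then $k\ge\frac12\min\{K,S/H\}\ge2Hm$, so we may take $\gamma=1/2$.

Either $k=d$, or $k\ge K/2$ and hence $k^{H-1}\ge S$. In both cases $d_H=d$, so $Q\ge SK/(4H)$. Part (a) follows because $(4H)^{1/(H+2)}\le2$.

**Shared memory.** Take $d_1=\dots=d_H=k$. The states $u_1,\dots,u_H$ are now independent and uniform. If fewer than $k/2$ states are spent in the opening, then $\Pr(F_0)\ge1/2$. Otherwise, consider the moment when the number of spent states reaches $k/2$.

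Call an arm *exposed* if its state is spent and it is either a coin or a slow arm with an unspent child. Give each such arm a weight equal to its probability of being on the path. At least half of the slow arms or coins of each spent state are exposed. Their total weight is therefore at least $\frac k2\cdot\frac1k\cdot\frac12=\frac14$.

No exposed arm is in a buffer, and each has weight at most $1/k^2$. Since at most $k^2/8$ arms are stored, the lost exposed arms have total weight at least $1/8$.

Condition on one of these arms being $e_h$. By a union bound, with probability at least $1/2$ the state $u_h$ is the only spent state of the path, and then $F_h$ holds. These events are disjoint for different arms. Lemma 2.2 applies with $\gamma=1/16$, which proves (c). ∎

**Remark 1.** For $H\ge3$, take $m=1$, $K=4H$ and $S=4H^2$ in part (a). The MDP has only $O(H^3)$ arms, yet the regret per episode is still $\Omega(1/H)$ when $T=2^HSK$.

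## 3 The Tight Single-pass Upper Bound

**Theorem 2.** *For all $H,S,K,T$, there is a single-pass algorithm that keeps a single-arm memory and $O(1)$ numbers at each state, and has*
$$\mathbb E[R_T]\le C\,H\,(SK)^{\frac1{H+2}}\,T^{\frac{H+1}{H+2}}$$
*for an absolute constant $C$.*

Each state will run a bandit selection routine. The measured value of an arm depends on which later states have been solved when it is tested, so the routine must tolerate means that depend on the history. We treat this first. Throughout the section, $1/\varepsilon\ge4$ is an integer.

### 3.1 A Smooth-Failure Lemma for Adaptive Means

Let $L_j=\lceil16\ln(j+1)\rceil$.

> **Duel Selection**
>
> Store the first arm as the *king* and set $j=1$. For each later arm, called the *challenger*:
>
> 1. Set $\theta=2\varepsilon$ with probability $1/L_j$, and $\theta=4\varepsilon$ otherwise.
> 2. For $n=1,\dots,L_j/\varepsilon^2$, draw one sample of the challenger and one of the king. Let $Z_n$ be the sum of the first $n$ differences, challenger minus king.
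> 3. As soon as $Z_n<\theta n-1/\varepsilon$, the challenger *loses*. Discard it and increase $j$ by one.
> 4. If this never happens, the challenger *wins*. Make it the king and reset $j=1$.

**Lemma 3.1.** *Suppose the mean $\mu_i$ of arm $i$ is fixed when the arm enters the routine, possibly as a function of the entire history. Suppose each later sample of it lies in $[0,1]$ and has conditional mean $\mu_i$. Let $\mu_{\rm out}$ be the mean of the final king. Then for every fixed $i\in\{1,\dots,K\}$,*
$$\mathbb E\,e^{(\mu_i-\mu_{\rm out})/\varepsilon}\le112\qquad\text{and}\qquad\mathbb E(\mu_i-\mu_{\rm out})^+\le5\varepsilon.$$
*The expected number of samples is $O(K/\varepsilon^2)$.*

*Proof.* Condition on the history before a duel, and let the challenger's mean minus the king's mean be $x\varepsilon$. Applying Proposition A.1 to the martingale $Z_n-x\varepsilon n$, or to its negative, gives three facts.

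1. If $x\le1$, then $e^{-x}\Pr(\text{win})\le e^{-1}(j+1)^{-2}$. Indeed, a win requires $Z_n\ge\frac32\varepsilon n$ at $n=L_j/\varepsilon^2$. With $y=\frac32-x\ge\frac12$, we get $e^{-x}\Pr(\text{win})\le\exp(y-\frac32-L_jy^2/2)\le e^{-1-L_j/8}$.
2. If $x\ge4$, then $\Pr(\text{lose})\le e^{-2(x-4)}$. Hence $e^x\Pr(\text{lose})\le e^4$ for every $x$.
3. If $x\ge3$, then the case $\theta=2\varepsilon$ alone gives $\Pr(\text{win})\ge(1-e^{-2})/L_j\ge1/(2L_j)$.

Consider the potential $\Phi=(1+1/j)\,e^{-\mu_{\rm king}/\varepsilon}$. In units of the current $e^{-\mu_{\rm king}/\varepsilon}$, it becomes $2e^{-x}$ after a win and $1+\frac1{j+1}$ after a loss. If $x\ge1$, both values are at most $1+1/j$. If $x<1$, then by the first fact its expectation is at most
$$1+\frac1{j+1}+\frac2{e(j+1)^2}\le1+\frac1j.$$
Thus $\Phi$ is a supermartingale.

Just after arm $i$ is processed, the second fact gives $\mathbb E[e^{\mu_i/\varepsilon}\Phi]\le2(1+e^4)<112$. Since $\mu_i$ is already determined at that time, the same bound holds at the end. This proves the first inequality. Jensen's inequality then gives $\mathbb E(\mu_i-\mu_{\rm out})^+\le\varepsilon\ln113\le5\varepsilon$.

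We next bound the number of rounds in a duel. Suppose $x\le3$. When $\theta=4\varepsilon$, the process $Z_n-4\varepsilon n$ has drift at most $-\varepsilon$, and it is at least $-1/\varepsilon-2$ when the duel ends. By optional stopping, the expected length is at most $2/\varepsilon^2$. The case $\theta=2\varepsilon$ has probability $1/L_j$, so it adds at most $1/\varepsilon^2$.

If $x>3$, the length is at most $L_j/\varepsilon^2\le2L_j^2\Pr(\text{win})/\varepsilon^2$, by the third fact. The expected total length is therefore at most
$$\frac1{\varepsilon^2}\Big(3K+2\,\mathbb E\sum_{\text{wins}}L_j^2\Big).$$
This is $O(K/\varepsilon^2)$, because $L_j^2=O(j)$ and the values of $j$ at the wins sum to at most $K$. ∎

The lemma also covers a run that is interrupted when the episodes run out. We complete such a run with fictitious samples, giving mean $0$ to arms that have not yet entered.

### 3.2 A Single-arm Memory Algorithm with Optimal Regret

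At any time, each state is *waiting*, *dueling* or *finished*. The $i$-th state to finish receives *rank* $i$, and its king never changes again. Before an arm enters Duel Selection, it receives a *stamp*, equal to the number of states finished at that time.

A *rollout* of a stamped arm $a$ is defined recursively. Pull $a$ and take its reward. If the next state has a rank, and this rank is at most the stamp of $a$, add a rollout of that state's king. Otherwise, add nothing. A rollout lies in $[0,1]$, and its mean
$$\mu(a)=r(a)+\sum_{s':\ \mathrm{rank}(s')\le\mathrm{stamp}(a)}\phi(a,s')\,\mu(\mathrm{king}(s')) \tag{2}$$
is fixed from the moment $a$ is stamped. So Lemma 3.1 applies at every state, with rollouts as samples.

> **Wait-then-Duel**
>
> Whenever a state reads an arm, the state becomes waiting and the arm receives $1/\varepsilon$ *credits*.
>
> If an episode starts at a finished state, pull the king at every finished state it visits. Otherwise, apply the following rules at the start state.
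>
> 1. **At a waiting state**, pull the buffered arm and subtract one credit.
>    - If it moves to an unfinished state, call the pull a *hit*. Add $1/\varepsilon$ credits, and apply these rules at the new state.
>    - Otherwise, if no credit remains, stamp the arm and pass it to Duel Selection. The state becomes dueling.
> 2. **At a dueling state**, use a rollout to draw the next sample requested by Duel Selection. No other state is updated by this rollout.
>
> Any remaining steps of an episode use arbitrary held arms and are ignored.
>
> Once Duel Selection has processed an arm, which is immediate for the first arm, the state reads its next arm after the episode. If none is left, the state becomes finished.

We first show that waiting makes unfinished states nearly irrelevant. For a stamped arm $a$, let $q(a)$ be the probability that it moves to a state that was unfinished when $a$ was stamped. Put $q(a)=0$ if $a$ is never stamped.

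**Lemma 3.2.** *For every arm $a$, $\mathbb E\,q(a)\le3\varepsilon$.*

*Proof.* Let $q_t$ be the conditional probability that the $t$-th waiting pull of $a$ is a hit. Let $Y_n$ be the number of hits in the first $n$ such pulls. Since $1-(1-e^{-1})q_t\le e^{-q_t/2}$, the process
$$\exp\Big(\tfrac12\sum_{t\le n}q_t-Y_n\Big)$$
is a nonnegative supermartingale that starts at $1$.

If $a$ is stamped after $n$ pulls, then $n=(1+Y_n)/\varepsilon$. Also $q_t\ge q(a)$ for all $t\le n$, because finished states stay finished. So if $q(a)\ge x\varepsilon$ with $x\ge2$, the exponent reaches at least $x(1+Y_n)/2-Y_n\ge x/2$.

By Ville's inequality, this has probability at most $e^{-x/2}$. Integrating gives $\mathbb E\,q(a)\le(2+2/e)\varepsilon$. ∎

Let $g(s)=V^*(s)-\mu(\mathrm{king}(s))$ if $s$ finishes during the run, and $g(s)=0$ otherwise. A rollout counts only part of a trajectory's reward, so $g(s)\ge0$.

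**Lemma 3.3.** *For every state $s$, $\mathbb E\,g(s)\le8H\varepsilon$.*

*Proof.* Fix an optimal arm $a^*$ of $s$, so that $V^*(s)=r(a^*)+\sum_{s'}\phi(a^*,s')V^*(s')$. If $s$ finishes, then $a^*$ has been stamped. Subtracting (2) and using $V^*(s')\le1$ gives
$$g(s)\le\big(\mu(a^*)-\mu(\mathrm{king}(s))\big)^++q(a^*)+\sum_{s'}\phi(a^*,s')\,g(s').$$
The position of $a^*$ in the stream is not random. Lemmas 3.1 and 3.2 therefore give
$$\mathbb E\,g(s)\le8\varepsilon+\sum_{s'}\phi(a^*,s')\,\mathbb E\,g(s').$$
The claim follows by induction from the last layer. ∎

**Lemma 3.4.** *The expected number of episodes that start at an unfinished state is $O(SK/\varepsilon^{H+1})$.*

*Proof.* Let $S_h$ be the size of layer $h$. Let $A_h$ count the episodes in which rule 1 or rule 2 is applied in layer $h$, and put $A_{H+1}=0$. The number of hits made from layer $h$ is exactly $A_{h+1}$.

Credits never become negative, so layer $h$ makes at most $(KS_h+A_{h+1})/\varepsilon$ waiting pulls. By Lemma 3.1, its duels use $O(KS_h/\varepsilon^2)$ episodes in expectation. Hence
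$$\mathbb E A_h\le\frac{\mathbb E A_{h+1}}{\varepsilon}+O\Big(\frac{KS_h}{\varepsilon^2}\Big).$$
Unrolling gives $\mathbb E A_1=O\big(\sum_hKS_h\,\varepsilon^{-(h+1)}\big)=O(SK/\varepsilon^{H+1})$. ∎

*Proof of Theorem 2.* Each state reads its stream once. It stores only its king and a constant number of stamps and counters.

An episode that starts at an unfinished state has regret at most $1$. An episode that starts at a finished state $s$ earns at least a rollout of its king, so its conditional expected regret is at most $g(s)$. The start state is independent of the past. Lemmas 3.3 and 3.4 thus give
$$\mathbb E[R_T]\le O\big(SK/\varepsilon^{H+1}\big)+8HT\varepsilon.$$
Take $1/\varepsilon=\lfloor(T/(SK))^{1/(H+2)}\rfloor$. If this is less than $4$, the theorem follows from $\mathbb E[R_T]\le T$. ∎

**Remark 2.** The bounds in Lemmas 3.3 and 3.4 do not depend on $T$. For pure exploration, we can therefore run until the start state finishes. After rescaling $\varepsilon$, this takes $O(SK/\varepsilon^{H+1})$ episodes for fixed $H$. In the range of Theorem 1(a), applying (1) with $T$ a small constant multiple of $SK/\varepsilon^{H+2}$ shows that this is optimal for small $\varepsilon$.

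**Remark 3.** The exponential cost comes entirely from having to reach states. Suppose an episode may be started at any state already seen. Always start at the deepest unfinished state at which a rule has been applied, if there is one. Then there are at most $S$ hits in total, and exploration takes $O(SK/\varepsilon^2)$ episodes. Streaming therefore separates learning with and without such restarts exponentially, even in tabular MDPs.

## 4 The Tight Dependence on the Number of Passes

Let $\alpha(H,P)$ be the infimum of all $\alpha\ge0$ with the following property: for every $S$ and $K$, some $P$-pass algorithm with single-arm memory has worst-case regret $O(T^\alpha)$. In this section, hidden constants may depend on $S$, $K$ and $H$.

**Theorem 3.** *Let $m\ge1$ and $\ell=\lfloor(H-1)/P\rfloor>P$. Every $P$-pass algorithm with memory $m$ has worst-case regret $\Omega(T^{1-P/\ell})$ on MDPs with $K=4m+2$, at most $(2m+1)^H$ states, and a fixed start state.*

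**Theorem 4.** *Let $P\ge3$, $b=\lfloor(P+1)/4\rfloor$ and $\beta=\max\{2,\,1+H/b^2\}$. For $\varepsilon\le1/2$, there is a $P$-pass algorithm with single-arm memory that uses $O(\varepsilon^{-\beta}\log(1/\varepsilon))$ episodes and outputs a policy of expected value $V^*-O(\varepsilon)$. Consequently, regret $O(T^{\beta/(\beta+1)}\log T)$ is achievable.*

We have $\ell\ge H/(2P)$ when $H\ge2P$, and $b\ge P/6$ when $P\ge3$. Using Theorem 2 for $P\le2$, we obtain for all $H$ and $P$ that
$$\frac1{3+36H/P^2}\ \le\ 1-\alpha(H,P)\ \le\ \min\Big\{1,\frac{2P^2}H\Big\}.$$

For pure exploration, Theorem 4 gives $\tilde O(\varepsilon^{-2})$ episodes with $4\lceil\sqrt H\rceil-1$ passes. Theorem 3 and (1) show that $\Omega(\varepsilon^{1-\ell/P})$ episodes are necessary, and this exponent is unbounded when $P=o(\sqrt H)$.

### 4.1 The Multi-pass Lower Bound

Let $k=2m+1$ and $p=(2PT)^{-1/\ell}$.

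> **A hard family for $P$ passes**
>
> 1. The states form a complete $k$-ary tree with $P\ell+1$ layers, and episodes start at the root. *Block* $j$ consists of layers $(j-1)\ell+1,\dots,j\ell$.
> 2. An internal state has $k$ slow arms, followed by $k$ *late* arms. Slow arm $i$ moves to child $i$ with probability $p$. Initially, all late arms and all arms at leaves are duds.
> 3. Choose a root-to-leaf path, and choose one *bottleneck* state on it in each block.
> 4. At every other internal state of the path, if the path continues to child $i$, make late arm $i$ a shortcut to that child.
> 5. Make all arms at the leaf of the path pay $1$.

The family has $k^{P\ell}\ell^P$ instances, and each has $V^*=p^P$.

We generate all runs from the algorithm's random bits and from independent Bernoulli$(p)$ variables $\xi_{t,h}$. A slow arm pulled in layer $h$ of episode $t$ succeeds exactly when $\xi_{t,h}=1$. Let $\Lambda$ be the event that there is no episode and block for which all $\ell$ of these variables equal $1$. Then $\Pr(\Lambda)\ge1-TPp^\ell=1/2$.

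**Lemma 4.1.** *Fix the algorithm's random bits and any outcome of $\xi$ in $\Lambda$. Then on some instance of the family, the algorithm collects no reward.*

*Proof.* We construct instances $J_0,\dots,J_P$ without rewards, and states $v_1,\dots,v_{P+1}$, where $v_j$ lies in layer $(j-1)\ell+1$. The instance $J_0$ is the initial tree, and $v_1$ is its root. In $J_j$, the bottlenecks and shortcuts have been placed along the path from the root to $v_{j+1}$. We maintain the following invariant:

*The run on $J_j$ does not enter $v_{j+1}$ during the first $j$ passes.*

This is vacuous for $j=0$. For $j\ge1$, consider pass $j$ of the run on $J_{j-1}$, which we regard as empty if it never starts. Say that a state is *opened* when its first late arm is read in this pass. Call an index $i$ *free* at a state $s$ if both of the following hold:

- late arm $i$ is not stored at $s$ at the start of the pass;
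- if $s$ is opened, slow arm $i$ is not stored at $s$ at that moment.

At most $2m<k$ indices are not free, so every internal state has a free index.

Follow free indices from $v_j$ for $\ell$ steps, and call the endpoint $v_{j+1}$. Among the $\ell$ states of this path in block $j$, choose the first one to be opened as the bottleneck, and let $\sigma$ be the moment it is opened. If none is opened, choose any of them, and let $\sigma$ be the end of the pass. Add shortcuts at the other $\ell-1$ states to obtain $J_j$.

The modified arms are not pulled before pass $j$, because $v_j$ is not entered. They are not held during pass $j$ before $\sigma$, because their indices are free and their states are not yet opened. So the runs on $J_{j-1}$ and $J_j$ agree until $\sigma$. In $J_{j-1}$, block $j$ can be crossed only by slow arms, which $\Lambda$ rules out. Thus $v_{j+1}$ is not entered before $\sigma$.

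If the pass continues after $\sigma$, then the slow arm that leaves the bottleneck along the path has been lost. It is the only arm leading to the next state of the path, and $\sigma$ falls between episodes. So $v_{j+1}$ is not entered in the rest of the pass either. This proves the invariant.

The run on $J_P$ never enters the leaf $v_{P+1}$. Placing the rewards there does not change the run. ∎

*Proof of Theorem 3.* By Lemma 4.1 and averaging, there is a fixed instance on which the total reward $Y$ is zero with probability at least $c=1/(2k^{P\ell}\ell^P)$.

Let $B$ count the episodes $t$ with $\xi_{t,h}=1$ in all $P$ bottleneck layers. Then $Y\le B$, and $B$ is binomial with mean $Tp^P$. By the Cauchy–Schwarz inequality,
$$\mathbb EY\le\sqrt{\Pr(Y>0)\,\mathbb EB^2}\le(1-c/2)\big(Tp^P+\tfrac12\big).$$
The regret is therefore at least $\frac c2Tp^P-\frac12=\Omega(T^{1-P/\ell})$. ∎

### 4.2 The Multi-pass Upper Bound

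We may assume $b\le\lceil\sqrt H\rceil$, since reducing $b$ to this value does not change $\beta$. Add a root in layer $0$ with a single arm, whose transition distribution is $\nu$. Divide layers $0,\dots,H$ into at most $b$ blocks, each with at most $D=\lceil(H+1)/b\rceil$ consecutive layers. Note that $D-1\le H/b$.

An *edge* $e=(s,a,s')$, where $a$ is an arm of $s$, has probability $\phi(e)=\phi(a,s')$. A *route* is a path of edges from the root, and its *weight* is the product of their probabilities. Let $w(s)$ be the largest weight of a route to $s$.

Set
$$\theta=\varepsilon^{1/b},\qquad L=\lceil C_0\ln(1/\varepsilon)\rceil,\qquad N=\lceil4\cdot16^HL\,\varepsilon^{-\beta}\rceil,$$
where $C_0$ is sufficiently large in terms of $S$, $K$ and $H$. These choices give
$$\varepsilon\,\theta^{D-1}\ge\varepsilon^\beta. \tag{3}$$

The algorithm accumulates the *recorded* pulls of each arm over all passes. The estimate $\hat\phi(e)$ is the empirical frequency of $e$ if it has occurred in at least $L$ recorded pulls, and $0$ otherwise. A state is *visited* when Visit is called on it, and it is *old* if it was visited in an earlier pass.

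> **Block Search**
>
> In each of $4b-2$ passes:
>
> 1. Compute a tree $\mathcal T$ of routes of largest estimated weight. Keep only the states whose route has estimated weight at least $2^{-H}\varepsilon$.
> 2. Call Visit(root).
>
> **Visit$(s)$.** The buffers of the states on the call stack hold a route to $s$. For each arm $a$ of $s$, in stream order:
>
> 1. Bring $a$ into the buffer and play $N$ episodes that try to follow the route. Whenever the whole route succeeds, pull $a$ and record the outcome.
> 2. For each edge $e=(s,a,s')$ such that $s'$ has not yet been visited in this pass, call Visit$(s')$ if either
>    - (i) $e\in\mathcal T$, or
>    - (ii) $s'$ is not old, $s'$ is in the same block as $s$, and $\hat\phi(e)\ge\theta/2$.
>
> Finally, compute an optimal deterministic policy for the empirical MDP, treating arms with no recorded pulls as duds. Use one more pass to store its arms.

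A state is visited at most once per pass, so the algorithm uses $4b-1\le P$ passes and $O(N)$ episodes.

The recorded outcomes of an arm form an initial segment of an i.i.d. sequence. By Proposition A.2 and a union bound over $O(N)$ events, the following statements hold throughout the run with probability at least $1-\varepsilon$. Here $n$ is the number of recorded pulls of the arm in question.

- **(G1)** $\hat\phi(e)\le2\phi(e)$. If $n\phi(e)\ge2L$, then also $\hat\phi(e)\ge\phi(e)/2$.
- **(G2)** Empirical mean rewards and transition frequencies have error at most $\sqrt{L/n}$.
- **(G3)** A batch of $N$ episodes along a route of weight $w\ge2L/N$ records at least $Nw/2$ pulls.

We assume these statements in the next three lemmas. Call an edge *charted* once $n\phi(e)\ge2L$. Call it *easy* if it stays within a block and $\phi(e)\ge\theta$.

We record two properties of the search. First, only old states have outgoing edges in $\mathcal T$, and old states other than the root are entered only by rule (i). By induction on layers, every state of $\mathcal T$ is visited, and every old state of $\mathcal T$ is visited along its tree route.

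Second, every route on the call stack consists of a tree route followed by some number $i$ of edges chosen by rule (ii), all in one block. By (G1), the tree route has weight at least $4^{-H}\varepsilon$, and each further edge has probability at least $\theta/4$. So the whole route has weight at least
$$16^{-H}\varepsilon\,\theta^i. \tag{4}$$

**Lemma 4.2.** *At the end of each pass, if $s$ has ever been visited, then every easy edge leaving $s$ is charted and its endpoint has been visited at some time.*

*Proof.* Consider the first visit to $s$ and an easy edge $e$ leaving it. The state $s$ is not in the last layer of its block, so (4) holds with $i\le D-2$. By (3) and (G3), the batch for the arm of $e$ gives
$$n\phi(e)\ge\tfrac N2\,16^{-H}\varepsilon\,\theta^{D-1}\ge2L.$$
Thus $e$ is charted and $\hat\phi(e)\ge\theta/2$. Its endpoint is old, has already been visited in this pass, or is now visited by rule (ii). ∎

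**Lemma 4.3.** *Suppose that at the start of a pass, all edges of some route to $s$ of weight $w\ge\varepsilon$ are charted. Then $s$ is visited in this pass. If $s$ is also old, then each of its arms receives at least $4^{-H}Nw/2$ recorded pulls, and every edge $e$ leaving $s$ with $w\phi(e)\ge\varepsilon$ becomes charted.*

*Proof.* By (G1), the route has estimated weight at least $2^{-H}w$. So $s\in\mathcal T$, and its tree route has true weight at least $4^{-H}w$. If $s$ is old, it is visited along that route, and (G3) gives the number of pulls. The last claim follows from $4^{-H}N\varepsilon/2\ge2L$. ∎

**Lemma 4.4.** *After $4b-2$ passes, every arm of every state $s$ with $w(s)\ge\varepsilon$ has at least $4^{-H}Nw(s)/2$ recorded pulls.*

*Proof.* Fix a route to $s$ of weight $w(s)$. At most $b-1$ of its edges cross between blocks. At most $b-1$ of them have probability below $\theta$, because $\theta^b=\varepsilon$. Deleting these edges leaves at most $2b-1$ segments of easy edges, where a segment may be a single state.

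Suppose that at the start of a pass, the route is charted up to the first state of a segment. This holds initially for the first segment. By Lemma 4.3, that state is visited in this pass. By Lemma 4.2, at the end of the pass all edges of the segment are charted and all its states have been visited.

In the next pass, the last state of the segment is old. If it is $s$, Lemma 4.3 gives the required number of pulls. Otherwise, Lemma 4.3 charts the next edge of the route, since every prefix has weight at least $\varepsilon$. Each segment therefore takes at most two passes. ∎

*Proof of Theorem 4.* Assume (G1)–(G3), and fix a deterministic policy. It reaches a state $s$ along at most $S^H$ routes, and hence with probability at most $S^Hw(s)$. Values in the empirical MDP are at most $H$.

Apply Proposition A.3. A state with $w(s)<\varepsilon$ contributes $O(\varepsilon)$ to the difference between the true and empirical values. By Lemma 4.4 and (G2), any other state contributes
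$$O\Big(w(s)\sqrt{\frac L{Nw(s)}}\Big)=O(\varepsilon),$$
because $N\ge L/\varepsilon^2$.

So the value of every deterministic policy is estimated to within $O(\varepsilon)$, and the output is $O(\varepsilon)$-optimal. Failure of (G1)–(G3) adds at most $\varepsilon$ to the expected loss. Committing to the output with $\varepsilon=T^{-1/(\beta+1)}$ gives the regret bound. ∎

## 5 Conclusion

We determined the single-pass minimax regret for episodic MDPs with streaming arms. As in bandits, it is optimal to explore and then commit, and one stored arm per state is enough. Unlike in bandits, exploration itself becomes expensive, since each additional step multiplies its cost by $1/\varepsilon$. Recovering the offline dependence on $\varepsilon$ takes $\Theta(\sqrt H)$ passes.

Several questions remain open. Our single-pass bounds differ by a factor $O(H^2)$, and we match the dependence on $S$ only in the range of Theorem 1(a). For several passes, we determine $1-\alpha(H,P)$ only up to a constant factor, and the constants in Theorem 4 are exponential in $H$. It would be interesting to know how many passes are needed for a bound polynomial in all parameters. Finally, Theorem 3 uses both separate memories and simultaneous rewinds, and the pass threshold may change if either assumption is dropped.

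## A Technical Preliminaries

**Proposition A.1 (Ville; Azuma–Hoeffding).** *A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.*

*Let $M_n$ be a martingale with $M_0=0$, each of whose increments lies, given the past, in an interval of length $2$. Then for $x,a,b\ge0$,*
$$\Pr(M_n\ge x)\le e^{-x^2/(2n)},\qquad\Pr(\exists n:\ M_n\ge an+b)\le e^{-2ab}.$$

The last inequality is Ville's inequality applied to $\exp(2aM_n-2a^2n)$, which is a supermartingale by Hoeffding's lemma.

**Proposition A.2 (Chernoff–Hoeffding).** *If $X$ is binomial with mean $\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$, and $\Pr(X\ge x)\le e^{-x/6}$ for $x\ge2\mu$. The average of $n$ independent variables in $[0,1]$ differs from its mean by more than $t$ with probability at most $2e^{-2nt^2}$.*

**Proposition A.3 (Simulation identity; cf. [KS02]).** *Consider two layered MDPs $(r,\phi)$ and $(r',\phi')$ with the same states and start state, and a deterministic policy $\pi$. Let $V$ and $V'$ be its value functions, and let $d(s)$ be the probability that it reaches $s$ in the first MDP. Then the difference $V-V'$ at the start state equals*
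$$\sum_sd(s)\Big[r(\pi(s))-r'(\pi(s))+\sum_{s'}\big(\phi(\pi(s),s')-\phi'(\pi(s),s')\big)V'(s')\Big].$$

This follows by subtracting the two Bellman equations and unrolling over the layers.
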